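# Approximate Karush–Kuhn–Tucker Sequences and Geometric Stationarity at Degenerate Points of Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study what the approximate Karush–Kuhn–Tucker condition certifies where constraint qualifications fail. In generic one-parameter families of smooth constraints it turns out to be equivalent to the Fritz John condition, so at a degenerate point it accepts every objective. We therefore add one inequality: the Hessian of the penalty term must be bounded below by $-o(\rho^{1/3})$, where $\rho$ is the penalty parameter. For $C^2$ constraints the new condition is still necessary for local weak efficiency. We prove that it is equivalent to stationarity with respect to the limiting normal cone of the feasible set in two cases. In the first, every abnormal multiplier has Hessian index greater than the corank of the active constraints. In the second, the corank is one and the abnormal multipliers satisfy a positivity and a nondegeneracy assumption. These cases cover all points of generic one-parameter families, and of generic three-parameter families of at most $n$ equations in $n$ variables. Examples show that the exponent $1/3$, the index bound and the numbers of parameters cannot be improved.

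**Keywords** Sequential optimality conditions · Degenerate constraints · Limiting normal cone · Penalty methods · Vector optimization problems

**Mathematics Subject Classification** 90C29 · 90C46 · 90C31

## 1 Introduction

The Karush–Kuhn–Tucker (KKT) conditions may fail at a solution when the constraints are degenerate. The Fritz John conditions do not fail, but at such a point they hold for every objective. Sequential optimality conditions [2, 3] are meant to avoid both defects, and they describe the limit points of penalty and augmented Lagrangian methods.

Giorgi, Jiménez and Novo [1] brought the approximate KKT condition (AKKT) to multiobjective optimization. They proved that it is always necessary for local weak efficiency and that, with a complementarity condition, it is sufficient for convex problems. For nonconvex problems they recover KKT under a constraint qualification or with bounded multipliers.

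Later work has weakened the qualifications needed for this last step; see, for example, [4, 5]. The qualifications obtained there imply Abadie's condition, so they do not apply at solutions where KKT fails. Second-order sequential conditions [6, 7] have likewise been used to reach KKT points. Results beyond this setting exist for special structures, notably complementarity constraints [8–10].

In this paper we ask whether an AKKT sequence can certify true stationarity at a degenerate point of a general smooth problem. By true stationarity we mean the multiplier rule with the limiting normal cone of the feasible set, which does not depend on how that set is described.

In Sect. 3 we add to AKKT a lower bound $-o(\rho^{1/3})$ on the Hessian of the penalty term. For $C^2$ constraints the resulting condition is necessary without further assumptions. The main result, Theorem 3.2, shows that it is equivalent to true stationarity under either of two hypotheses on the constraints, (D1) and (D2). The first compares a Hessian index with the corank, and the second concerns corank one. Both allow Abadie's condition to fail, and (D2) includes the Kuhn–Tucker cusp, where no constraint qualification holds. For $C^2$ objectives we also give a penalty scheme whose feasible limit points satisfy the condition.

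In Sect. 4 we consider generic families of smooth constraints with one parameter, or with up to three parameters if the constraints are at most $n$ equations. In these families AKKT coincides with the Fritz John condition, whereas the new condition coincides with true stationarity. Examples then show that the hypotheses are sharp. They also reveal a difference between one and several objectives. Under our hypotheses, feasible limits of local minimizers of $C^2$ scalar penalized problems are stationary. With two objectives, limits of local Pareto solutions need not be.

Several tools come from earlier work. Comparing the index of an abnormal Hessian with the corank is the idea behind Arutyunov's optimality conditions [12] and the openness theorem in [13, Chap. 20]. Lemma 3.2 is an estimate of the same kind. The calculation behind Proposition 4.2 is that of Avakov's multiplier rule [11]; see [14] for related asymptotic conditions. Our penalty Hessian is essentially that of [6], and the generic degeneracies are classical [16, 18]. To our knowledge, the converse in Theorem 3.2 and its sharpness are new, also for one objective.

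## 2 Preliminaries

We consider the problem

$$\text{(MOP)}\qquad \min f(x)\quad\text{subject to}\quad x\in S:=\{x\in\mathbb R^n: g(x)\le 0,\ h(x)=0\},$$

where $f:\mathbb R^n\to\mathbb R^p$ is $C^1$ and $c:=(g,h):\mathbb R^n\to\mathbb R^{m}\times\mathbb R^r$ is $C^2$. A point $x^0\in S$ is a *local weak efficient solution* if no nearby $x\in S$ satisfies $f(x)<f(x^0)$. It is a *strict local efficient solution* if no other nearby $x\in S$ satisfies $f(x)\le f(x^0)$. Vector inequalities are componentwise.

We write $\Delta$ for the unit simplex of $\mathbb R^p$, $\nabla f(x)\lambda:=\sum_l\lambda_l\nabla f_l(x)$ and $\nabla c(x)\nu:=\sum_i\nu_i\nabla c_i(x)$. For $\eta\in\mathbb R^{m+r}$, the vector $[\eta]$ is obtained by replacing the first $m$ components of $\eta$ by their positive parts. Thus $S=\{x:[c(x)]=0\}$.

Fix $x^0\in S$ and let $I^0:=\{i:c_i(x^0)=0\}$. A multiplier $\nu$ is *admissible* at $x^0$ if $\nu_j\ge0$ for $j\le m$ and $\nu_i=0$ for $i\notin I^0$. It is *abnormal* if, moreover, $\nu\ne0$ and $\nabla c(x^0)\nu=0$. The Mangasarian–Fromovitz constraint qualification (MFCQ) means that no abnormal multiplier exists. The point $x^0$ is a *KKT point* if $\nabla f(x^0)\lambda+\nabla c(x^0)\nu=0$ for some $\lambda\in\Delta$ and some admissible $\nu$. It is a *Fritz John point* if it is a KKT point or MFCQ fails.

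Following [1], $x^0$ satisfies *AKKT* if there are $x^k\to x^0$, $\lambda^k\in\Delta$ and $\nu^k$ admissible at $x^0$ such that

$$\nabla f(x^k)\lambda^k+\nabla c(x^k)\nu^k\to0. \tag{1}$$

Normalizing the multipliers shows that every AKKT point is a Fritz John point. The following additional properties are considered in [1]:

- (E1) $\nu^k=\rho_k[c(x^k)]$ with $\rho_k>0$;
- (E2) $f_l(x^k)-f_l(x^0)+\langle\nu^k,c(x^k)\rangle\le0$ for all $l$;
- (CVG) $\nu_i^kc_i(x^k)\to0$ for all $i$.

The *kernel* and the *corank* of the constraints at $x^0$ are

$$K:=\{d:\langle\nabla c_i(x^0),d\rangle=0\ \ \forall i\in I^0\},\qquad \kappa:=|I^0|-\operatorname{codim}K .$$

For an abnormal $\nu$, let $H_\nu$ be the quadratic form $\sum_i\nu_i\nabla^2c_i(x^0)$ restricted to $K$. Its *index* $\operatorname{ind}H_\nu$ is the largest dimension of a subspace on which it is negative definite.

Let $T_S(x)$ be the Bouligand tangent cone and $\widehat N_S(x)$ its polar, the cone of regular normals. The limiting normal cone $N_S(x^0)$ consists of the limits of vectors $v^k\in\widehat N_S(z^k)$ with $z^k\in S$ and $z^k\to x^0$. Under changes of variables, normals transform like gradients.

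**Definition 2.1** A point $x^0\in S$ is *geometrically stationary* if $-\nabla f(x^0)\lambda\in N_S(x^0)$ for some $\lambda\in\Delta$.

We use the following facts from [15, 6.11, 6.12, 6.14, 6.18, 8.15 and 8.31].

**Proposition 2.1**

(i) *If $\nu$ is admissible at $x\in S$, then $\nabla c(x)\nu\in\widehat N_S(x)$. Under MFCQ at $x$, every regular normal has this form.*

(ii) *One has $v\in\widehat N_S(x)$ if and only if $v=-\nabla\psi(x)$ for a $C^1$ function $\psi$ with a local minimum on $S$ at $x$.*

(iii) *If $v\in N_S(x^0)$, there are $v^k\to v$, $z^k\to x^0$ in $S$ and $\sigma_k>0$ such that $\langle v^k,x-z^k\rangle\le\sigma_k\|x-z^k\|^2$ for all $x\in S$.*

(iv) *Every local weak efficient solution is geometrically stationary.*

Part (iv) follows by minimizing $\max_l(f_l-f_l(x^0))$ on $S$. By part (ii), if a set-valued map $C$ has closed graph and $-\nabla\psi(x)\in C(x)$ is necessary for local minimality on $S$, then $N_S\subset C$. In this sense geometric stationarity is the strongest first-order conclusion that is preserved under limits.

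## 3 Hessian Approximate KKT Condition for Multiobjective Optimization Problems

Let $\rho_k\to+\infty$ and let $(\omega^k)\subset\mathbb R^{m+r}$ be bounded. We use the penalty terms

$$P_k(x):=\frac1{2\rho_k}\big\|[\rho_kc(x)+\omega^k]\big\|^2 .$$

The choice $\omega^k=0$ gives the quadratic penalty, and general $\omega^k$ give safeguarded augmented Lagrangians. For a point $x^k$ we put

$$\nu^k:=[\rho_kc(x^k)+\omega^k],\qquad I_k:=\{i: i>m\ \text{ or }\ \rho_kc_i(x^k)+\omega_i^k\ge0\},$$

$$B_k:=\sum_i\nu_i^k\nabla^2c_i(x^k)+\rho_k\sum_{i\in I_k}\nabla c_i(x^k)\nabla c_i(x^k)^{T}.$$

**Definition 3.1** A point $x^0\in S$ satisfies the *Hessian approximate KKT condition* (HAKKT) if there are $x^k\to x^0$, $\lambda^k\in\Delta$, $\rho_k\to+\infty$, a bounded sequence $(\omega^k)$ and numbers $\beta_k\ge0$ such that (1) holds for the above $\nu^k$ and

$$B_k\succeq-\beta_kI,\qquad \beta_k=o(\rho_k^{1/3}). \tag{2}$$

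For large $k$ we have $I_k\subset I^0$. Hence $\nu^k$ is admissible, and HAKKT implies AKKT.

**Remark 3.1** The $C^2$ function $\bar P_k:=(2\rho_k)^{-1}\sum_{i\in I_k}(\rho_kc_i+\omega_i^k)^2$ satisfies $\bar P_k\ge P_k$ near $x^k$, with equality at $x^k$. Its gradient at $x^k$ is $\nabla c(x^k)\nu^k$ and its Hessian is $B_k$. The gradient is bounded by (1). A $C^2$ change of variables therefore alters $B_k$ by a congruence and a bounded term, so it preserves HAKKT.

**Theorem 3.1** *Every geometrically stationary point, and in particular every local weak efficient solution, satisfies HAKKT with $\omega^k=0$, (E1) and (CVG).*

*Proof* Let $v=-\nabla f(x^0)\lambda\in N_S(x^0)$, and take $v^k,z^k,\sigma_k$ from Proposition 2.1(iii). The coercive function

$$\psi_k(x):=-\langle v^k,x-z^k\rangle+2\sigma_k\|x-z^k\|^2$$

has $z^k$ as its unique minimizer on $S$, with value $0$. Let $x_\rho$ minimize $\psi_k+\frac\rho2\|[c]\|^2$ on $\mathbb R^n$. The minimum is at most $0$, so the points $x_\rho$ are bounded, and every limit point as $\rho\to\infty$ is feasible with $\psi_k\le0$. Thus $x_\rho\to z^k$ and $\rho\|[c(x_\rho)]\|^2\to0$.

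Choose $\rho_k\ge\max\{k,(k\sigma_k)^3\}$ so large that $x^k:=x_{\rho_k}$ satisfies

$$(1+\sigma_k)\|x^k-z^k\|+\rho_k\|[c(x^k)]\|^2\le1/k .$$

By Remark 3.1, $x^k$ is a local minimizer of $\psi_k+\bar P_k$. Hence

$$\nabla c(x^k)\nu^k=v^k-4\sigma_k(x^k-z^k)\to v,\qquad B_k\succeq-4\sigma_kI .$$

All the assertions follow with $\lambda^k=\lambda$. □

To state the converse we need one construction. Suppose that $\kappa=1$ and that $\nu$ is abnormal, and choose $i_0$ with $\nu_{i_0}\ne0$. The gradients of the other constraints in $I^0$ are linearly independent. We complete these constraints to a $C^2$ chart

$$(y,z),\qquad y=(c_i)_{i\in I^0\setminus\{i_0\}},\qquad z\in\mathbb R^{\dim K},$$

centered at $x^0$. In this chart we set $\varphi:=\langle\nu,c\rangle$ and call $\varphi_0(z):=\varphi(0,z)$ a *reduced function* of $\nu$. One has $\nabla\varphi(0)=0$, and the Hessian of $\varphi_0$ at $0$ represents $H_\nu$. We write gradients and normals in the chart as $v=(v_y,v_z)$.

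**Definition 3.2** We consider the following hypotheses at $x^0$.

**(D1)** $\operatorname{ind}H_\nu>\kappa$ for every abnormal multiplier $\nu$.

**(D2)** $\kappa=1$, and every abnormal multiplier $\nu$ is positive on all active inequalities and satisfies one of the following:

- (a) $\operatorname{ind}H_\nu\ge1$;
- (b) $K=\{0\}$, or a reduced function of $\nu$ has the form $\|b\|^2+\varepsilon w^N$ in suitable coordinates $z=(b,w)$, where $w\in\mathbb R$, $\varepsilon\in\{-1,0,1\}$ and $N\ge2$ is an integer.

Under MFCQ, (D1) holds vacuously. For analytic constraints, the splitting lemma [18] gives (b) whenever $H_\nu$ is positive semidefinite with nullity at most one. For instance, the cusp $0\le x_2\le x_1^3$ satisfies (D2) at the origin.

**Theorem 3.2** *Assume (D1) or (D2) at $x^0\in S$. Then, for any number of $C^1$ objectives, $x^0$ satisfies HAKKT if and only if it is geometrically stationary.*

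The proof uses four lemmas.

**Lemma 3.1** *Assume (D1). Let $x^k\to x^0$, and let $\eta^k$ be unit multipliers admissible at $x^0$ with $\nabla c(x^k)\eta^k\to0$. Along a subsequence there are unit vectors $d^k$, orthogonal to $\nabla c_i(x^k)$ for all $i\in I^0$, such that*

$$\lim_k\sum_i\eta_i^k\langle\nabla^2c_i(x^k)d^k,d^k\rangle<0 .$$

*Proof* We may assume that $\eta^k\to\nu$, and then $\nu$ is abnormal. Let $V\subset K$ be a subspace of dimension $\kappa+1$ on which $H_\nu$ is negative definite. The space $V\oplus K^\perp$ has dimension $|I^0|+1$, so it contains a unit vector $d^k$ orthogonal to the $|I^0|$ gradients at $x^k$. Every limit point of $(d^k)$ lies in $(V\oplus K^\perp)\cap K=V$. □

**Lemma 3.2** *Under (D1) there is $C>0$ such that $\operatorname{dist}(x,S)\le C\|[c(x)]\|^{1/2}$ for all $x$ near $x^0$.*

*Proof* Otherwise there are $x^k\to x^0$ with $r_k:=\operatorname{dist}(x^k,S)>0$ and $\epsilon_k:=2\|[c(x^k)]\|/r_k^2\to0$. Let $z^k$ minimize $\|[c(\cdot)]\|+\epsilon_k\|\cdot-x^k\|^2$. Comparison with $x^k$ gives $\|z^k-x^k\|^2\le r_k^2/2$. Thus $z^k\notin S$ and $z^k\to x^0$.

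Let $I$ consist of the equalities and the inequalities with $c_i(z^k)\ge0$. Then $I\subset I^0$ for large $k$. As in Remark 3.1, $z^k$ is a local minimizer of $\|c_I\|+\epsilon_k\|\cdot-x^k\|^2$, which is $C^2$ near $z^k$. With $\eta^k:=[c(z^k)]/\|[c(z^k)]\|$, the first-order condition gives $\nabla c(z^k)\eta^k\to0$. Apply Lemma 3.1 at the points $z^k$. The second-order condition along $d^k$ reads

$$\sum_i\eta_i^k\langle\nabla^2c_i(z^k)d^k,d^k\rangle+2\epsilon_k\ge0,$$

which contradicts that lemma. □

**Lemma 3.3** *Let $x^k\to x^0$, and let $\nu^k$ be admissible at $x^0$, with $t_k:=\|\nu^k\|\ge1$, $\langle\nu^k,c(x^k)\rangle\ge0$ and $v^k:=\nabla c(x^k)\nu^k\to v$. If $t_k\operatorname{dist}(x^k,S)\to0$, then $v\in N_S(x^0)$.*

*Proof* Let $U$ be a closed ball centered at $x^0$. By Taylor's formula there is $L>0$ such that, for $x\in S\cap U$ and large $k$,

$$0\ge\langle\nu^k,c(x)\rangle\ge\langle v^k,x-x^k\rangle-Lt_k\|x-x^k\|^2 .$$

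Let $z^k$ minimize $-\langle v^k,x-x^k\rangle+2Lt_k\|x-x^k\|^2$ on $S\cap U$, and put $r_k:=\operatorname{dist}(x^k,S)$. The preceding inequality and comparison with a point of $S$ nearest to $x^k$ give

$$Lt_k\|z^k-x^k\|^2\le\|v^k\|r_k+2Lt_kr_k^2 .$$

Multiplying by $t_k$, we obtain $t_k\|z^k-x^k\|\to0$. In particular $z^k\to x^0$. By Proposition 2.1(ii), $v^k-4Lt_k(z^k-x^k)\in\widehat N_S(z^k)$ for large $k$, and these vectors tend to $v$. □

**Lemma 3.4** *Let $\kappa=1$, let $\nu$ be abnormal and positive on all active inequalities, and let $v=(v_y,v_z)$. Suppose that*

$$\tilde z^k\to0,\qquad s_k\to+\infty,\qquad s_k\nabla\varphi_0(\tilde z^k)\to v_z. \tag{3}$$

*Then for large $k$ there are multipliers $\tilde\nu^k$, admissible at $x^0$, with $\tilde\nu^k_{i_0}=s_k\nu_{i_0}$ and $\nabla c(0,\tilde z^k)\tilde\nu^k\to v$. If also $\varphi_0(\tilde z^k)=0$ for all $k$, then $v\in N_S(x^0)$.*

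*Proof* Add the vector $v_y-s_k\nabla_y\varphi(0,\tilde z^k)$ to the components of $s_k\nu$ that correspond to $y$. The resulting multiplier has the required limit. The correction is $o(s_k)$, so the multiplier is admissible for large $k$. If $\varphi_0(\tilde z^k)=0$, then $(0,\tilde z^k)$ is feasible and all constraints in $I^0$ vanish there. Proposition 2.1(i) gives the last assertion. □

*Proof of Theorem 3.2* By Theorem 3.1, only one implication remains. Take sequences as in Definition 3.1. We pass to subsequences without further notice. Then $\lambda^k\to\lambda\in\Delta$ and

$$v^k:=\nabla c(x^k)\nu^k\to v:=-\nabla f(x^0)\lambda .$$

If $(\nu^k)$ has a bounded subsequence, then $v\in\widehat N_S(x^0)$ by Proposition 2.1(i). So assume that $t_k:=\|\nu^k\|\to\infty$ and $\nu^k/t_k\to\nu$. The multiplier $\nu$ is abnormal.

Put $\delta_k:=(t_k/\rho_k)^{1/2}$. Since $\nu^k=\rho_k[c(x^k)]+O(1)$, we have $\delta_k\to0$ and, for large $k$,

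$$\|[c(x^k)]\|\le2\delta_k^2,\qquad \langle\nu^k,c(x^k)\rangle=\frac{t_k^2-\langle\nu^k,\omega^k\rangle}{\rho_k}\ge0. \tag{4}$$

As $(t_k\delta_k)^2=t_k^3/\rho_k$, condition (2) allows us to assume that one of the following holds:

- (S) $t_k\delta_k\to0$;
- (F) $\inf_kt_k\delta_k>0$ and $\beta_k=o(t_k)$.

*Case 1: (D1) holds.* Under (S), Lemma 3.2 and (4) give $t_k\operatorname{dist}(x^k,S)\to0$, so $v\in N_S(x^0)$ by Lemma 3.3. Under (F), apply Lemma 3.1 with $\eta^k=\nu^k/t_k$. It gives $\lim_k\langle B_kd^k,d^k\rangle/t_k<0$, which contradicts $B_k\succeq-o(t_k)I$.

From now on (D2) holds, and we work in the chart associated with $\nu$, where $x^k=(y^k,z^k)$. By the positivity of $\nu$, for large $k$ we have $I_k=I^0$ and $c_i(x^k)=\delta_k^2(\nu_i+o(1))$ for $i\in I^0$. Hence $y^k=O(\delta_k^2)$ and $\varphi(x^k)=\delta_k^2(1+o(1))$. As $\varphi$ is $C^2$ and $\nabla\varphi(0)=0$,

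$$\varphi_0(z^k)=\delta_k^2(1+o(1)),\qquad \nabla_z\varphi(x^k)=\nabla\varphi_0(z^k)+O(\delta_k^2). \tag{5}$$

Among the constraints in $I^0$, only $c_{i_0}$ depends on $z$. Therefore

$$v_z^k=\sigma_k\nabla_z\varphi(x^k),\qquad \sigma_k:=\nu^k_{i_0}/\nu_{i_0}=t_k(1+o(1)). \tag{6}$$

*Case 2: $\operatorname{ind}H_\nu\ge1$.* We find zeros $\tilde z^k$ of $\varphi_0$ that satisfy (3). Lemma 3.4 then gives $v\in N_S(x^0)$. Let $H:=\nabla^2\varphi_0(0)$, and choose $e$ with $\langle He,e\rangle<0$.

Suppose first that (S) holds. For some $\gamma>0$ and one choice of sign, $\varphi_0(z^k\pm\tau e)\le\varphi_0(z^k)-\gamma\tau^2$ for all $\tau$ in a fixed interval $[0,\tau_0]$. By (5), $\varphi_0$ has a zero $\tilde z^k=z^k+O(\delta_k)$. Then

$$\sigma_k\nabla\varphi_0(\tilde z^k)=v_z^k+O(t_k\delta_k)\to v_z .$$

Suppose now that (F) holds. By (6), the vectors $a^k:=\nabla_z\varphi(x^k)/\delta_k$ are bounded, so we may assume that $a^k\to a$. In the chart, the $zz$-block of the Hessian of $\bar P_k$ at $x^k$ equals

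$$\sigma_k\nabla_{zz}^2\varphi(x^k)+t_k\nu_{i_0}^{-2}a^k(a^k)^T .$$

By Remark 3.1 it is bounded below by $-o(t_k)I$. Dividing by $t_k$, we obtain

$$H+\nu_{i_0}^{-2}aa^T\succeq0. \tag{7}$$

In particular $\langle a,e\rangle\ne0$. On the hyperplane $\{\zeta:\langle a,\zeta\rangle=-1\}$, the form $H$ is bounded below by (7), and it is negative at a multiple of $e$. It therefore attains a minimum $-\mu<0$ at some $\zeta$, and the Lagrange rule gives $H\zeta=\mu a$. By (5) and Taylor's formula, uniformly for bounded $\tau$,

$$\frac{\varphi_0(z^k+\delta_k\tau\zeta)}{\delta_k^2}\to1-\tau-\frac\mu2\tau^2,\qquad \frac{\nabla\varphi_0(z^k+\delta_k\tau\zeta)}{\delta_k}\to(1+\mu\tau)a .$$

The first limit changes sign at some $\tau^*>0$. So $\varphi_0$ has zeros $\tilde z^k=z^k+\delta_k\tau_k\zeta$ with $\tau_k\to\tau^*$. Since $\sigma_k\delta_ka^k\to v_z$ and $a\ne0$, the sequence $(\sigma_k\delta_k)$ converges. Thus (3) holds with $s_k=\sigma_k/(1+\mu\tau^*)$.

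*Case 3: $\operatorname{ind}H_\nu=0$, so that (b) holds.* We show that $v\in\widehat N_S(x^0)$. Linearizing the constraints and using the positivity of $\nu$ gives $T_S(x^0)\subset K$. This settles the case $K=\{0\}$.

Otherwise $\varphi_0=\|b\|^2+\varepsilon w^N$. Near $x^0$, feasible points satisfy $\varphi(y,z)\le-\gamma\|y\|$ for some $\gamma>0$. Since $\nabla\varphi(0)=0$, they also satisfy $\varphi_0(z)\le0$. So it suffices to prove that $v_z=(v_b,v_w)$ is a regular normal at $0$ to $Z:=\{\varphi_0\le0\}$.

The form of $\varphi_0$ gives $|\varphi_0(z)|\le\|z\|\,\|\nabla\varphi_0(z)\|$. Hence $\delta_k^2=o(\|\nabla\varphi_0(z^k)\|)$, and (5) and (6) yield

$$\sigma_k\big(2b^k,\ \varepsilon N(w^k)^{N-1}\big)\to(v_b,v_w).$$

There are four possibilities.

- If $\varepsilon=1$ and $N$ is even, then $Z=\{0\}$.
- If $\varepsilon=0$, then $Z=\{b=0\}$ and $v_w=0$.
- If $\varepsilon\ne0$ and $N$ is odd, then $T_Z(0)\subset\{b=0,\ \varepsilon w\le0\}$ and $\varepsilon v_w\ge0$.
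- If $\varepsilon=-1$ and $N$ is even, then $N\ge4$ and $T_Z(0)\subset\{b=0\}$. From $\varphi_0(z^k)>0$ we get $|w^k|^{N-1}=o(\|b^k\|)$, so $v_w=0$.

In each of them $v_z\in\widehat N_Z(0)$. □

**Example 3.1** Let the variable be a matrix $Y$ with $q>m+r$ columns, and let $c_i(Y)=\langle A_i,YY^T\rangle-b_i$, where the $A_i$ are linearly independent symmetric matrices. Suppose that the constraints hold with some $X\succ0$ in place of $YY^T$. Then (D1) holds at every feasible $Y$.

Indeed, let $\nu$ be abnormal and $A:=\sum_i\nu_iA_i\neq0$. Then $AY=0$, so $\langle A,X\rangle\le\sum_i\nu_ib_i=\langle A,YY^T\rangle=0$. Thus $A$ has a negative eigenvalue, with eigenvector $e$. The Hessian of $\langle\nu,c\rangle$ is negative definite on $\{e\xi^T:\xi\in\mathbb R^q\}$. Hence $\operatorname{ind}H_\nu\ge q-\operatorname{codim}K>\kappa$.

Next we show how HAKKT sequences are produced. The proof of necessity in [1] penalizes a maximum of the objectives. We replace the maximum by its usual exponential smoothing

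$$F_k(x):=\frac1{\alpha_k}\log\sum_{l=1}^p\exp\big(\alpha_k(f_l(x)-\bar f_l)\big),$$

where $\bar f\in\mathbb R^p$ is a reference point.

**Theorem 3.3** *Let $f$ be $C^2$, let $\rho_k\to\infty$ and $\alpha_k\to\infty$ with $\alpha_k=o(\rho_k^{1/3})$, and let $(\omega^k)$ be bounded.*

(i) *Suppose that $\nabla(F_k+P_k)(x^k)\to0$ and $\nabla^2F_k(x^k)+B_k\succeq-\alpha_kI$. This holds, in particular, for local minimizers of $F_k+P_k$. Then every feasible limit point of $(x^k)$ satisfies HAKKT. It is geometrically stationary if (D1) or (D2) holds there.*

(ii) *If $x^0$ is a strict local efficient solution and $\bar f=f(x^0)$, then $x^0$ is a limit of local minimizers of $F_k+P_k$.*

*Proof* (i) The assertion on local minimizers follows from Remark 3.1. One has $\nabla F_k(x^k)=\nabla f(x^k)\lambda^k$ with $\lambda^k\in\Delta$, and $\nabla^2F_k=O(\alpha_k)$ on bounded sets. So (1) and (2) hold along any subsequence converging to a feasible point. Theorem 3.2 gives the rest.

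(ii) Let $x^k$ minimize $F_k+P_k$ on a small closed ball centered at $x^0$. Then

$$\max_l\big(f_l(x^k)-f_l(x^0)\big)+P_k(x^k)\le(F_k+P_k)(x^0)\le\frac{\log p}{\alpha_k}+\frac{\|\omega^k\|^2}{2\rho_k}\to0 .$$

Hence every limit point $\bar x$ is feasible and satisfies $f(\bar x)\le f(x^0)$, so $\bar x=x^0$. For large $k$, $x^k$ is therefore interior to the ball. □

## 4 Relations of the HAKKT Condition with Other Optimality Conditions

In [1], AKKT sequences with bounded multipliers are shown to lead to KKT points. For analytic constraints, Lemma 3.3 gives a counterpart for slowly growing multipliers. It needs neither (2) nor (D1) or (D2).

**Proposition 4.1** *Let $c$ be real analytic. Suppose that (1) and (E1) hold with $x^k\to x^0\in S$, $\rho_k\to\infty$ and $\log(1+\|\nu^k\|)=o(\log\rho_k)$. Then $x^0$ is geometrically stationary.*

*Proof* We may assume that $\lambda^k$ converges and that $t_k:=\|\nu^k\|\to\infty$. By the Łojasiewicz error bound [19], there are $C,\gamma>0$ with $\operatorname{dist}(x,S)\le C\|[c(x)]\|^\gamma$ near $x^0$. Thus $t_k\operatorname{dist}(x^k,S)\le Ct_k^{1+\gamma}\rho_k^{-\gamma}\to0$, and Lemma 3.3 applies. □

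Without such a growth restriction, AKKT can lose all information about the objectives.

**Proposition 4.2** *Let $\kappa=1$, and let $\nu$ be abnormal and positive on all active inequalities. Suppose that one of the following holds:*

(i) *$H_\nu$ is nonsingular, which includes the case $K=\{0\}$;*

(ii) *no inequality is active, and $\varphi_0=Q(b)\pm w^N$ with $Q$ a nonsingular quadratic form and $N\ge3$.*

*Then $x^0$ satisfies AKKT and (CVG) for every $f$.*

*Proof* Fix $\lambda\in\Delta$, and put $v=-\nabla f(x^0)\lambda$ and $s_k=k$. In case (i), take $\tilde z^k=k^{-1}\nabla^2\varphi_0(0)^{-1}v_z$. In case (ii), solve $k\nabla\varphi_0(\tilde z^k)=v_z$. This is possible after replacing $\nu$ by $-\nu$ if necessary.

In both cases (3) holds and $k\varphi_0(\tilde z^k)\to0$. Lemma 3.4 gives (1) at the points $(0,\tilde z^k)$. The only product in (CVG) that can be nonzero is $k\varphi_0(\tilde z^k)$. □

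We now consider $C^\infty$ families of constraints $c:\mathbb R^n\times\mathbb R^d\to\mathbb R^{m+r}$, with the Whitney topology. We use Thom's transversality theorem [17] in the following form. Given a semialgebraic set of jets in $x$ of codimension greater than $n+d$, a residual set of families avoids it at all points and all parameter values.

**Theorem 4.1** *Assume that $d\le1$, or that $m=0$, $r\le n$ and $d\le3$. For a residual set of families, the following statements hold at every parameter value and every feasible point $x^0$.*

(i) *For every $C^1$ objective map, AKKT is equivalent to the Fritz John condition. The same is true of AKKT with (CVG).*

(ii) *For every $C^1$ objective map, HAKKT is equivalent to geometric stationarity.*

(iii) *If MFCQ fails at $x^0$, there is a set $E\subset\mathbb R^n$ of measure zero with the following property. If $p=1$ and $\nabla f(x^0)\notin E$, then HAKKT holds if and only if $x^0$ is a strict local minimizer.*

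*Proof* Fix a set of $q$ constraints containing the equalities. The jets at which they vanish with corank $\kappa$ and kernel dimension $k=n-q+\kappa$ have codimension

$$q+\kappa k=n+\kappa+k(\kappa-1).$$

For $\kappa=1$ this is $n+1$. It increases by $1$ if a further constraint vanishes, and by $j(j+1)/2$ if the reduced Hessian has nullity $j$. For $j=1$, the splitting lemma writes the reduced function as $Q(b)+\psi(w)$. The conditions $\psi'''(0)=\psi^{(4)}(0)=0$ then increase the codimension to $n+4$ [18].

Let $d\le1$. Then generically $\kappa\le1$, and every abnormal $\nu$ has nonsingular $H_\nu$. It is also positive on the active inequalities, since otherwise a dependent subsystem and a further constraint would vanish together.

Let $m=0$, $r\le n$ and $d\le3$. Then $k\ge\kappa$, so $\kappa\ge2$ has codimension at least $n+4$. Generically, therefore, $\kappa\le1$ and every reduced function has the form $Q(b)\pm w^N$ with $Q$ nonsingular and $2\le N\le4$.

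Under MFCQ, all conditions in (i) are equivalent to KKT, and (D1) holds. If MFCQ fails, Proposition 4.2 applies. Moreover (D2) holds, by the above forms or by the Morse lemma. This proves (i) and, by Theorem 3.2, also (ii).

For (iii), necessity is Theorem 3.1. Assume HAKKT and put $v=-\nabla f(x^0)$. The proof of Theorem 3.2 shows that either $v\in\widehat N_S(x^0)$, or (3) holds at zeros of $\varphi_0$, with $K\neq\{0\}$. In the second case, $\langle H^{-1}v_z,v_z\rangle=0$ if $H=\nabla^2\varphi_0(0)$ is nonsingular. If $H$ is singular, the zeros satisfy $|w|^N=|Q(b)|$ with $N\ge3$, which forces $v_w=0$. Both conditions define null sets.

The boundary of the convex cone $\widehat N_S(x^0)$ is also a null set. Outside these sets, $v$ is interior to $\widehat N_S(x^0)$. Then $\langle\nabla f(x^0),e\rangle>0$ for every nonzero $e\in T_S(x^0)$, and $x^0$ is a strict local minimizer. □

The remaining examples concern sharpness. In all of them $x^0=0$, $\omega^k=0$ and $s:=1/k$. The first shows that both ends of the range $1\ll\beta_k\ll\rho_k^{1/3}$ matter when there are several objectives.

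**Example 4.1** Let $p\ge2$ and $x=(x_1,x')\in\mathbb R\times\mathbb R^{p-1}$. Let $u_1,\dots,u_p$ be unit vectors forming a regular simplex in $\mathbb R^{p-1}$. Thus $\sum_lu_l=0$, $\frac1p\sum_lu_lu_l^T=\frac1{p-1}I$ and $\max_l\langle u_l,x'\rangle\ge\|x'\|/(p-1)$. Consider

$$f_l=-x_1+R\langle u_l,x'\rangle,\qquad g=x_1^2-\|x'\|^2 .$$

Hypothesis (D2) holds, and every $v\in N_S(0)$ satisfies $|v_1|=\|v'\|$.

(i) Let $R=1/2$. Then the origin is not geometrically stationary. Take $x^k=(s,0)$, $\rho_k=1/(2s^3)$ and equal weights. Then $\nu^k=1/(2s)$, and (1), (E1), (E2) and (CVG) all hold. Moreover,

$$B_k=s^{-1}\operatorname{diag}(3,-1,\dots,-1)\succeq-(2\rho_k)^{1/3}I .$$

So Theorem 3.2 becomes false if $o(\rho_k^{1/3})$ is replaced by $O(\rho_k^{1/3})$.

With $\bar f=0$, the point $x^k$ is critical for $F_k+P_k$. The eigenvalues of the Hessian are $3/s$ and $\alpha_k/(4(p-1))-1/s$. Hence $x^k$ is a strict local minimizer whenever

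$$\alpha_k>4(p-1)(2\rho_k)^{1/3}.$$

Since $\max_lf_l\ge F_k-(\log p)/\alpha_k$, with equality at $x^k$, it is also a strict local minimizer of $\max_lf_l+P_k$. Thus strict local efficient solutions of the penalized problems $\min(f_1+P_k,\dots,f_p+P_k)$ converge to a nonstationary point. By Theorem 3.3(i), this cannot happen under (D1) or (D2) for one $C^2$ objective.

(ii) Let $R=p\ge3$. Then $\max_lf_l>0$ on $S\setminus\{0\}$, so the origin is strictly efficient. It is not a KKT point, so $\nu^k\to\infty$ along every HAKKT sequence. For a unit vector $e=(0,e')$ orthogonal to $x^k$, we have $\langle B_ke,e\rangle=-2\nu^k$. So Theorem 3.1 becomes false if $(\beta_k)$ is required to be bounded.

The next example shows that the inequality in (D1) must be strict, although equality is allowed in (D2).

**Example 4.2** In $\mathbb R^4$, let $f=-2x_1+x_2$ and

$$g_1=2x_3^2-x_1^2-x_2^2+20x_4^2(x_1-x_3),\qquad g_2=x_3^2-x_1^2-x_2^2 .$$

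Here $\operatorname{ind}H_\nu=\kappa=2$ for every abnormal $\nu$. Take $x^k=(4s,3s,5s,\sqrt s)$ and $\rho_k=1/(30s^3)$. Then $g(x^k)=(5s^2,0)$, condition (1) holds, and

$$30s\,B_k\to\begin{pmatrix}198&-24&-80&0\\-24&62&-60&0\\-80&-60&120&0\\0&0&0&0\end{pmatrix}.$$

The first three leading minors are $198$, $11700$ and $64000$. The limit is therefore positive semidefinite, and HAKKT holds.

Suppose that regular normals to $S$ converge to $-\nabla f=(2,-1,0,0)$. At a feasible point, write a nonzero admissible multiplier as $\sigma(\theta,1-\theta)$ with $\theta\in[0,1]$. Put $a=10\theta x_4^2$. The first three components of the associated normal form the vector $2\sigma q$, where

$$q=\big(a-x_1,\ -x_2,\ (1+\theta)x_3-a\big).$$

The relations $\theta g_1+(1-\theta)g_2=0$ and $g_2\le0$ become

$$q_1^2+q_2^2-\frac{q_3^2}{1+\theta}=\frac{\theta a^2}{1+\theta},\qquad \frac{(a+q_3)^2}{(1+\theta)^2}\le(a-q_1)^2+q_2^2. \tag{8}$$

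If $q=0$, then $a=0$ and $x_1=x_2=x_3=0$. Through such points $S$ contains a line in the $x_2$-direction, so their regular normals have second component zero. At all other feasible points MFCQ holds, and every nonzero regular normal has the above form.

The relations (8) are homogeneous in $(q,a)$, so we may rescale and assume that $q\to(2,-1,0)$. Substituting the first relation into the second gives

$$(4+o(1))\,a\le\frac{5(3+2\theta)}{1+\theta}+o(1).$$

So $a$ is bounded. In the limit, $\theta a^2=5(1+\theta)$ and $0\le4a(1+\theta)\le5(3+2\theta)$. Eliminating $a$ gives $16+3\theta\le12\theta^2+4\theta^3$, which is false on $[0,1]$. Hence the origin is not geometrically stationary.

The last two examples show that the restrictions in (D2) are needed. They also show that the numbers of parameters in Theorem 4.1(ii) cannot be increased.

**Example 4.3** In $\mathbb R^2$, let $h=x_1^3+x_2^3$ and $f=-x_1-4x_2$. Here $\kappa=1$ and $H_\nu$ has nullity two. For $\rho_k=1/(27s^5)$, the point $x^k=(s,2s)$ is critical for $f+P_k$, and $B_k\succ0$. So HAKKT holds. But $S$ is the line $x_1+x_2=0$, and the origin is not geometrically stationary.

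Consider the family $h+t_1x_1x_2+t_2x_1+t_3x_2+t_4$. The six equations stating that its 2-jet in $x$ vanishes have a nonsingular solution at $(x,t)=0$. Every nearby family therefore has a member that, around some point, is a cubic form close to $x_1^3+x_2^3$ plus higher-order terms. This cubic has exactly one real zero line, which is simple. All limiting normals at that point are orthogonal to this line. The same sequence, translated to the point, still has $B_k\succ0$ for large $k$, and $\nabla c(x^k)\nu^k$ tends to a vector near $(1,4)$. Thus Theorem 4.1(ii) fails on an open set of four-parameter families.

**Example 4.4** In $\mathbb R^2$, let

$$g_1=x_2^2-x_1^2,\qquad g_2=-x_1,\qquad f=\tfrac12x_1-x_2 .$$

This is the usual quadratic description of the cone $|x_2|\le x_1$. Here $\kappa=1$, and $H_\nu$ is positive definite, but the abnormal multiplier $\nu=(1,0)$ vanishes on an active inequality.

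For $x^k=(-s^3,s)$ and $\rho_k=1/(2s^3)$, we have $\nabla c(x^k)\nu^k\to(-\frac12,1)$. The diagonal entries of $B_k$ are asymptotic to $\rho_k$ and $3/s$, and the off-diagonal entry is $O(1/s)$. Hence $B_k\succ0$ for large $k$, and HAKKT holds. However, $S$ is convex and $f$ decreases along $(1,1)$, so the origin is not geometrically stationary.

In the family $(g_1+t_1,\,g_2+t_2)$, require that both constraints and the gradient of the first vanish. These four equations have a nonsingular solution at $(x,t)=0$, so they are solvable in every nearby family. At the solution, choose coordinates close to the original ones in which the second constraint is $-x_1$. The first then has Hessian near $\operatorname{diag}(-2,2)$. By the Morse lemma, the feasible set is locally diffeomorphic to a convex sector, and its edges are tangent to vectors near $(1,\pm1)$. The same sequence has $B_k\succ0$ for large $k$ and gives a limit near $(-\frac12,1)$, which is not a normal. By Remark 3.1, Theorem 4.1(ii) fails on an open set of two-parameter families.

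## 5 Conclusions

In the generic families of Theorem 4.1, the AKKT condition says no more than the Fritz John condition. Adding the bound (2) makes it equivalent to geometric stationarity under (D1) or (D2), even at points without KKT multipliers. With several objectives, exact local Pareto solution of the penalized problems does not give this bound. It is obtained from a smoothed maximum whose parameter grows more slowly than $\rho^{1/3}$.

The results have limits. We assume that the limit point is feasible, and geometric stationarity is weaker than local efficiency. Hypotheses (D1) and (D2) are sufficient but not necessary. In particular, they do not cover the usual formulation of biactive complementarity constraints. A criterion that includes both those constraints and the present cases would be of interest, as would a version of Theorem 3.2 with a set constraint.

## References

1. Giorgi, G., Jiménez, B., Novo, V.: Approximate Karush–Kuhn–Tucker condition in multiobjective optimization. J. Optim. Theory Appl. **171**, 70–89 (2016)
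2. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**, 627–641 (2011)
3. Andreani, R., Martínez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. **20**, 3533–3554 (2010)
4. Andreani, R., Martínez, J.M., Ramos, A., Silva, P.J.S.: Strict constraint qualifications and sequential optimality conditions for constrained optimization. Math. Oper. Res. **43**, 693–717 (2018)
5. Andreani, R., Haeser, G., Mito, L.M., Ramos, A., Secchin, L.D.: On the best achievable quality of limit points of augmented Lagrangian schemes. Numer. Algorithms **90**, 851–877 (2022)
6. Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L.: Second-order negative-curvature methods for box-constrained and general constrained optimization. Comput. Optim. Appl. **45**, 209–236 (2010)
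7. Andreani, R., Haeser, G., Ramos, A., Silva, P.J.S.: A second-order sequential optimality condition associated to the convergence of optimization algorithms. IMA J. Numer. Anal. **37**, 1902–1929 (2017)
8. Scholtes, S.: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optim. **11**, 918–936 (2001)
9. Andreani, R., Secchin, L.D., Silva, P.J.S.: Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints. SIAM J. Optim. **28**, 2574–2600 (2018)
10. Birgin, E.G., Martínez, J.M.: Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404 (2026)
11. Avakov, E.R.: Extremum conditions for smooth problems with equality-type constraints. USSR Comput. Math. Math. Phys. **25**(3), 24–32 (1985)
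12. Arutyunov, A.V.: Optimality Conditions: Abnormal and Degenerate Problems. Kluwer, Dordrecht (2000)
13. Agrachev, A.A., Sachkov, Yu.L.: Control Theory from the Geometric Viewpoint. Springer, Berlin (2004)
14. Benko, M., Mehlitz, P.: On the directional asymptotic approach in optimization theory. Math. Program. **209**, 859–937 (2025)
15. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
16. Jongen, H.Th., Jonker, P., Twilt, F.: Critical sets in parametric optimization. Math. Program. **34**, 333–353 (1986)
17. Golubitsky, M., Guillemin, V.: Stable Mappings and Their Singularities. Springer, New York (1973)
18. Arnold, V.I., Gusein-Zade, S.M., Varchenko, A.N.: Singularities of Differentiable Maps, vol. I. Birkhäuser, Boston (1985)
19. Luo, Z.-Q., Pang, J.-S.: Error bounds for analytic systems and their applications. Math. Program. **67**, 1–28 (1994)
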